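# Counting Microstates: A Two-Sided Universal Approximation Theorem from Items to Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Microstate Response Model (MiRM) can approximate any continuous item characteristic curve, but its Universal Approximation Theorem does not say at what cost. We determine the cost for each individual curve, with any number of response categories and no restriction on the slopes. Up to logarithmic factors and a constant multiple of the tolerance $\epsilon$, the least number of microstates equals the least number of polynomial pieces, of logarithmic degree, that describe the curve. This gives an exact formula for the exponent at which the count grows as $\epsilon\to0$. For exponents above one, the equivalence holds without any logarithm. A monotone curve can be approximated with the same exponent by a MiRM that is increasing on the whole ability axis. At the test level, a scored test of $J$ items with bounded slopes needs only $O(\sqrt{J\log(1/\epsilon)})$ microstates per score category when $\log(1/\epsilon)\le J$, although its exact representation can be exponentially large. This order is optimal.

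## 1. Introduction

Item response theory (IRT) describes an item by the probability of each response as a function of ability. Parametric models fix the shape of this function with a few interpretable numbers, whereas nonparametric models leave it free. Lee and Jo (2026) connected the two approaches with the Microstate Response Model (MiRM), in which each response category is a sum of latent exponential terms called *microstates*. Their Universal Approximation Theorem (their Theorem 4.1) states that finite binary MiRMs approximate every continuous item characteristic curve (ICC) with values in $(0,1)$, uniformly on a compact ability interval. They point out that the theorem gives no count, and they study the count empirically.

One could answer this question with a worst-case rate over a smoothness class, as has been done for mixtures of experts (Zeevi et al., 1998; Jiang & Tanner, 1999). Such a rate does not tell whether a particular item is cheap or expensive. Nor can it be read backwards, to learn something about an item from the fact that few microstates fit it. The backward direction is the harder one, because slopes are unbounded. A few steep and nearly cancelling microstates might conceivably imitate a very complicated curve.

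We show that they cannot. Each gap between neighboring slopes can bend the curve only by a bounded amount, however wide the gap is. Conversely, polynomial pieces can be built from microstates and joined so that their counts add. The number of microstates therefore measures a geometric property of the curve.

The contributions are a two-sided approximation theorem for individual curves, a monotone version of it, and the optimal size of an approximate MiRM for a scored test. Sections 2 and 3 state the results for items and tests. Section 4 relates them to earlier work, and Section 5 discusses their meaning and what remains open. All proofs are in Appendix A.

## 2. The Item Model

Fix a compact ability interval $\Theta_0$ of length $|\Theta_0|>0$ and a number $K\ge2$ of categories. A MiRM has finitely many microstates, divided into nonempty sets $\mathcal S_1,\dots,\mathcal S_K$, and response probabilities
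$$P_k(\theta)=\frac{Z_k(\theta)}{Z(\theta)},\qquad Z_k(\theta)=\sum_{s\in\mathcal S_k}e^{-\alpha_s\theta+\delta_s},\qquad Z=\sum_kZ_k .$$
The slopes $\alpha_s$ and offsets $\delta_s$ are arbitrary real numbers. For a binary item we write $k\in\{C,D\}$ and $\Psi_k=\log Z_k$. The local discrimination $a=\Psi_C'-\Psi_D'$ has the sign of $P_C'$.

A *response curve* is a continuous map $f=(f_1,\dots,f_K)$ on $\Theta_0$ whose components are positive and sum to one. Two vector functions are *within $\epsilon$* on a set if each pair of components differs there by at most $\epsilon$. We compare two counts.

- $N(f,\epsilon)$ is the least total number of microstates in a MiRM within $\epsilon$ of $f$ on $\Theta_0$.
- $B_r(f,\epsilon)$ is the least number of consecutive closed intervals into which $\Theta_0$ can be cut so that, on each, $f$ is within $\epsilon$ of a vector of polynomials of degree less than $r$.

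The second count makes no reference to MiRM, and it is finite by uniform continuity. Throughout, $L=\lceil\log(1/\epsilon)\rceil$. The $O$-notation refers to $\epsilon\to0$, with constants that may depend on $f$, $r$ and $\tau$.

### 2.1 The Two-Sided Universal Approximation Theorem

In this notation, the theorem of Lee and Jo says that $N(f,\epsilon)<\infty$ when $K=2$.

**Theorem 2.1 (two-sided universal approximation).** *Let $f$ be a response curve and $\kappa=\min_{k,\theta}f_k(\theta)$. Let $r\ge1$ be an integer and $\tau>0$.*

(i) *Every accuracy. For $0<\epsilon\le1$,*
$$B_r(f,2\epsilon)\le(18+4\log r)\,\epsilon^{-1/r}\,N(f,\epsilon),\tag{2.1}$$
*and for $0<\epsilon\le\kappa/4$,*
$$N(f,4\epsilon)\le18K\kappa^{-1}r^3L^2\,B_r(f,\epsilon).\tag{2.2}$$

(ii) *Direct rate. If $B_r(f,\epsilon)=O(\epsilon^{-\tau})$, then $N(f,\epsilon)=O(\epsilon^{-\tau})$.*

(iii) *Inverse rate. Suppose that $N(f,\epsilon)=O(\epsilon^{-\tau})$. If $r>1/\tau$, then $B_r(f,\epsilon)=O(\epsilon^{-\tau}L\log L)$. If $\tau>1$, then $B_1(f,\epsilon)=O(\epsilon^{-\tau})$.*

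(iv) *Monotonicity. Let $K=2$ and let $f_C$ be nondecreasing. Then (ii) remains true when only MiRMs with $a(\theta)>0$ for all $\theta\in\mathbb R$ are admitted. For $r\ge2$, so does (2.2), with $40r^4$ in place of $18r^3$.*

The theorem can be read in three ways. First, taking $r=L$ gives $\epsilon^{-1/r}\le e$, so the two counts agree up to powers of $L$ for every curve and every small tolerance. Second, (ii) and (iii) give an exact equivalence for rough curves:
$$N(f,\epsilon)=O(\epsilon^{-\tau})\iff B_1(f,\epsilon)=O(\epsilon^{-\tau})\qquad(\tau>1).$$
Third, a test of monotone ICCs can be approximated at these rates by items with $a_j>0$ everywhere. Such a test satisfies Lee and Jo's Perfect-Response Monotonicity (PRM) on the whole real line, which their theorem does not ensure.

The count of a single curve can be far below the worst case for its smoothness. For example, let $f_C(\theta)=\frac12+\frac14\operatorname{sign}(\theta)|\theta|^\gamma$ on $[-1,1]$, with $0<\gamma<1$. Its Hölder exponent suggests $\epsilon^{-1/\gamma}$ microstates. However, use a constant on $[-\epsilon^{1/\gamma},\epsilon^{1/\gamma}]$, and Taylor polynomials on intervals $[t,5t/4]$ and their reflections. This gives $B_L(f,\epsilon)=O(L)$, and hence $N(f,\epsilon)=O(L^6)$.

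### 2.2 The Microstate Exponent

For an interval $I$, let $e_r(f,I)$ be the uniform distance on $I$ from $f$ to the vectors of polynomials of degree less than $r$. Define the generalized variation
$$V_\tau(f)=\sup\sum_ie_r(f,I_i)^\tau,\qquad r=\lfloor1/\tau\rfloor+1,$$
where the supremum is over finite partitions of $\Theta_0$ into intervals $I_i$. For $\tau>1$, it is finite exactly when $f$ has finite $\tau$-variation in the classical sense.

**Corollary 2.2 (exact exponent).** *For every response curve,*
$$\limsup_{\epsilon\to0}\frac{\log N(f,\epsilon)}{\log(1/\epsilon)}=\inf\{\tau>0:V_\tau(f)<\infty\}.$$
*For a nondecreasing ICC, the left side is unchanged when only MiRMs with $a>0$ on $\mathbb R$ are admitted.*

## 3. The Test Model

Lee and Jo's Theorem 3.1 shows that a test of locally independent MiRM items, scored by any credit rule that does not depend on ability, is itself a MiRM. The microstates of this *giant MiRM* are tuples of item microstates. Thus $J$ two-parameter logistic items generically produce $2^J$ distinct slopes. Very few of them are needed once a small error is allowed.

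**Theorem 3.1 (compressed giant MiRM).**

(i) *Suppose that the slopes of item $j$ lie in an interval of length $\Delta_j$, and put $\sigma^2=\frac14\sum_{j=1}^J\Delta_j^2$. Let $f$ be the response curve of any credit rule taking exactly $K$ values. For $0<\epsilon<1$,*
$$N(f,\epsilon)\le20KL+10K\sigma|\Theta_0|\sqrt L.$$

(ii) *There are constants $c_0,L_0>0$, depending only on $\Theta_0$, such that whenever $L_0\le L\le J$, a test of $J$ identical Rasch items has a two-valued credit rule with $N(f,\epsilon)\ge c_0\sqrt{JL}$.*

For items with bounded slope ranges and a fixed number of score categories, the worst-case count in this range therefore has order exactly $\sqrt{J\log(1/\epsilon)}$. The upper bound does not depend on how many microstates the items have.

## 4. Relations to Existing Results

The closest results are density theorems. Besides that of Lee and Jo, Calafiore et al. (2020) proved density for differences of log-sum-exp functions, which is the form of a MiRM logit. Nguyen et al. (2016) proved it for softmax mixtures of experts. Quantitative results for related families include the Sobolev-class rates cited above, the Lipschitz-class bound of He et al. (2026) for sparse gates, and the upper bounds of Borwein (1980) for rational functions with positive coefficients. None of these bounds the number of terms from below for an arbitrary given curve. We know of no earlier inverse theorem of this kind for ratios of exponential sums with free slopes.

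The model for Theorem 2.1 is the comparison between rational functions and free-knot splines (Pekarskii, 1987; Petrushev, 1988; see DeVore, 1998). Those results do not apply here. A MiRM is rational in $e^{-h\theta}$ only for commensurable slopes, and its degree is then not bounded by its number of microstates.

Several of our tools are borrowed. Steep exponentials serve as switches in Müntz rational approximation (Somorjai, 1976) and in gating networks (Jiang & Tanner, 1999). Lemma A.1 is a version of the classical equidistribution of knots (de Boor, 1973), and Lemma A.3 is a known consequence of total positivity (see Goodman, 1996). Describing piecewise polynomial rates by local approximation errors goes back to Brudnyi (1971). Theorem 3.1(i) uses local moment matching, which gives bounds of the same form for Gaussian mixtures (Zhang, 2009; Ma et al., 2024). The main new estimate is Lemma A.2, which does not involve the size of the slopes.

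## 5. Discussion

### 5.1 On Microstate Counts

Individual microstates are only partly identified, and a fitted configuration may contain redundant states. By contrast, $N(f,\epsilon)$ is determined by the response curve on the chosen ability scale, and Theorem 2.1 says what it measures. A curve with a few cusps can be cheap, whereas a curve that departs from low-degree polynomials in many separate places is expensive. No choice of slopes changes this by a power of $\epsilon$. Likewise, requiring a monotone fit for a monotone ICC does not change the exponent.

### 5.2 Limitations

For $\tau\le1$, the inverse rate retains the factor $L\log L$. We have not shown that this factor is necessary, and the powers of $L$ in (2.2) are not optimized. The constructions use large slopes, so the upper bounds do not carry over to estimation with bounded parameters. Finally, part (iv) concerns monotone items. It does not cover tests that satisfy PRM while containing nonmonotonic items.

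## Appendix A. Proofs

We use the inequalities of Markov and Bernstein (DeVore & Lorentz, 1993, Chapter 4). If a polynomial $q$ of degree at most $m$ satisfies $|q|\le1$ on $[-1,1]$, then $|q'(x)|\le m^2$ and $|q'(x)|\le m/\sqrt{1-x^2}$ there. The notation $B_r(u,\delta)$ is used for any continuous vector function $u$ on a compact interval.

### A.1 From Microstates to Polynomial Pieces

**Lemma A.1 (cutting by a majorant).** *Let $u$ be a smooth vector function on a compact interval, with $|u_k^{(r)}|\le r!\,W^r$ for all $k$. Suppose that $W\ge0$ is integrable and that the interval splits into $M$ parts on which $W$ is monotone. Then $B_r(u,\delta)\le M+\delta^{-1/r}\int W$.*

*Proof.* Subdivide the $M$ parts so that $W$ has integral at most $\delta^{1/r}$ on each piece. This needs at most the stated number of pieces. On a piece where $W$ is nonincreasing, expand $u_k$ about the right endpoint $b$. Since $(t-\theta)W(t)\le\int_\theta^tW$, the Taylor remainder at $\theta$ is at most
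$$r\int_\theta^bW(t)^r(t-\theta)^{r-1}dt\le r\int_\theta^bW(t)\Big(\int_\theta^tW\Big)^{r-1}dt=\Big(\int_\theta^bW\Big)^r\le\delta.$$
If $W$ is nondecreasing, use the left endpoint. ∎

Now let $P$ be a MiRM with distinct slopes $\alpha_1<\dots<\alpha_n$. The number $n$ is at most the number of microstates. Let $w_s$ be the total weight of the microstates with slope $\alpha_s$, and put $\rho_s=w_s/Z$. Then $P_k=\sum_s\gamma_{ks}\rho_s$ with constants $\gamma_{ks}\in[0,1]$.

**Lemma A.2 (slope-free smoothness).** *For $0<\epsilon\le1$, $B_r(P,\epsilon)\le(18+4\log r)\,n\,\epsilon^{-1/r}$.*

*Proof.* For $s<n$, put $g_s=\alpha_{s+1}-\alpha_s$ and $U_s=\rho_1+\dots+\rho_s$. The derivative of $\log[U_s/(1-U_s)]$ is the mean of the slopes above the gap minus the mean of those below it, so it is at least $g_s$. Hence $U_s(y_s)=1/2$ at a unique point $y_s\in\mathbb R$, and
$$\min\{U_s(\theta),1-U_s(\theta)\}\le e^{-g_s|\theta-y_s|}.$$
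Define
$$\varphi(t)=\max_{1\le l\le r}\frac{e^{-t/l}}{l},\qquad W(\theta)=2e\sum_{s<n}g_s\,\varphi(g_s|\theta-y_s|).$$

Fix $\theta$. Draw an index $s$ with probabilities $\rho_s(\theta)$, and write $\alpha$ and $\gamma_k$ for the random variables $\alpha_s$ and $\gamma_{ks}$. Let $\mu\in\{\alpha_1,\dots,\alpha_n\}$ be a median of $\alpha$. Then $|\alpha-\mu|=\sum_sg_s\mathbf 1_{E_s}$, where $E_s$ is the event that gap $s$ separates $\alpha$ from $\mu$. The probability of $E_s$ is $U_s$ or $1-U_s$ and is at most $1/2$, so it is the smaller of the two. Minkowski's inequality gives, for $1\le l\le r$,
$$\big(\mathbb E|\alpha-\mu|^l\big)^{1/l}\le\sum_sg_se^{-g_s|\theta-y_s|/l}\le\frac{lW(\theta)}{2e}.$$
Since $l^l\le e^l\,l!$, we obtain $\mathbb E|\alpha-\mu|^l/l!\le(W/2)^l$.

Next,
$$P_k(\theta+z)=\frac{\mathbb E[\gamma_ke^{-(\alpha-\mu)z}]}{\mathbb E[e^{-(\alpha-\mu)z}]}.$$
For $0\le l\le r$, the $l$th Taylor coefficients of the numerator and denominator are at most $(W/2)^l$ in absolute value. The denominator has constant term 1. The coefficients $q_l$ of the quotient therefore satisfy
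$$|q_l|\le(W/2)^l+\sum_{i<l}(W/2)^{l-i}|q_i|,$$
and induction gives $|q_l|\le W^l$. Thus $|P_k^{(r)}|\le r!\,W^r$.

The function $\varphi$ is at most $1$ on $[0,1]$, at most $1/(et)$ on $[1,r]$, and equal to $e^{-t/r}/r$ for $t\ge r$. After the substitution $t=g_s|\theta-y_s|$, the gap widths disappear:
$$\int_{\mathbb R}W=4e(n-1)\int_0^\infty\varphi\le4n(e+1+\log r)\le(16+4\log r)n.$$
As a maximum of convex functions, $\varphi$ is convex. So $W$ is convex on each of the at most $n$ intervals determined by the points $y_s$, and it has at most $2n$ monotone parts. Lemma A.1 completes the proof. ∎

**Lemma A.3 (turning points).** *If $P_k$ is not constant, then $P_k'$ has at most $n-2$ real zeros.*

*Proof.* Write $\mathrm{Wr}$ for the Wronskian. For $j<n$,
$$\mathrm{Wr}(\rho_1',\dots,\rho_j')=\mathrm{Wr}(1,\rho_1,\dots,\rho_j)=Z^{-j-1}\sum_{s>j}\mathrm{Wr}(w_s,w_1,\dots,w_j).$$
Each summand is a positive function times a Vandermonde determinant. These determinants are nonzero and have the same sign, because $\alpha_s>\alpha_j$. Hence none of these Wronskians vanishes.

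If $m$ smooth functions have nonvanishing initial Wronskians of all orders $1,\dots,m$ on an interval, every nontrivial linear combination has at most $m-1$ zeros there (Karlin & Studden, 1966, Chapter XI). Apply this to $P_k'=\sum_{s<n}(\gamma_{ks}-\gamma_{kn})\rho_s'$. ∎

*Proof of (2.1).* Apply Lemma A.2 to a MiRM with $N(f,\epsilon)$ microstates that is within $\epsilon$ of $f$. ∎

*Proof of Theorem 2.1(iii), first statement.* Let $q$ be a vector of polynomials of degree less than $i$, bounded by 1 on $[-1,1]$. Fix $x\in(-1,1)$. Apply Bernstein's inequality $r$ times, on the nested symmetric intervals with squared half-lengths $1-j(1-x^2)/r$, $j=0,\dots,r-1$. This gives $|q_k^{(r)}(x)|\le(\sqrt r\,i/\sqrt{1-x^2})^r$. By Lemma A.1,
$$B_r(q,\delta)\le C_r\,i\,\delta^{-1/r}\qquad(0<\delta\le1).\tag{A.1}$$
By rescaling, the same holds on any interval.

For $i\ge1$, apply (2.1) with order $i$ and tolerance $2^{-i}$. It gives a piecewise polynomial $Q_i$ of degree less than $i$, within $2^{1-i}$ of $f$, with $O(2^{i\tau}\log(i+1))$ pieces. Put $Q_0=0$. The difference $Q_i-Q_{i-1}$ has the same order of pieces and is bounded by $6\cdot2^{-i}$.

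Fix $m\ge2$. For $1\le i\le m$, use (A.1) on each piece to approximate $Q_i-Q_{i-1}$ within $6\cdot2^{-m}(m-i+1)^{-2}$ by a piecewise polynomial of degree less than $r$. The sum of these approximations is within $12\cdot2^{-m}$ of $f$. Its number of pieces is at most a constant times
$$\sum_{i=1}^m2^{i\tau}\,i\log(i+1)\,\big[2^{m-i}(m-i+1)^2\big]^{1/r}=O(2^{m\tau}m\log m),$$
because $\tau>1/r$. Values at cut points do not matter, since $f$ is continuous. Taking the least $m$ with $12\cdot2^{-m}\le\epsilon$ proves the claim. ∎

*Proof of Theorem 2.1(iii), second statement.* Let $M\ge3$ be an integer, and let $P$ be within $\epsilon$ of $f$ with $N(f,\epsilon)$ microstates. Cut $\Theta_0$ at the critical points of every nonconstant $P_k$, and at the cuts of a partition attaining $B_1(f,M\epsilon)$. By Lemma A.3, there are at most $KN(f,\epsilon)+B_1(f,M\epsilon)$ pieces.

On each piece, every $P_k$ is monotone and varies by at most $2(M+1)\epsilon$. Cut the piece into at most $K(M+1)$ parts on which the variations of the $P_k$ sum to at most $2\epsilon$. On each part, $P$ is within $\epsilon$ of a constant vector. Therefore
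$$B_1(f,2\epsilon)\le K(M+1)\big[KN(f,\epsilon)+B_1(f,M\epsilon)\big].$$

Put $\beta(\delta)=\delta^\tau B_1(f,\delta)$. Since $\tau>1$, we can fix $M$ with $K(M+1)(2/M)^\tau\le1/2$. Then $\beta(2\epsilon)\le C+\frac12\beta(M\epsilon)$ for $\epsilon\le1/2$, with $C$ independent of $\epsilon$. Also $\beta\le M^\tau$ on $[1,M]$. For each $\delta_0\in(0,1)$, the supremum of $\beta$ over $[\delta_0,M]$ is finite, and these two bounds show that it is at most $\max\{2C,M^\tau\}$. Letting $\delta_0\to0$ proves the claim. ∎

### A.2 From Polynomial Pieces to Microstates

**Lemma A.4 (one piece).** *Let $p_k(x)=\sum_{l<r}c_{kl}x^l$ with $\sum_kp_k=1$. Let $0<\nu\le1/2$, let $m\ge1$ be an integer, and put $R=m/\nu$. Suppose that*
$$\sum_{l\ge1}|c_{kl}|R^l<c_{k0}\qquad\text{for every }k.\tag{A.2}$$
*Define $X(x)=\int_0^x(1-\tanh^{2m}\nu t)\,dt$. Then $p\circ X$ is a MiRM with at most $2Krm$ microstates, and it is within $\nu^{2m}$ of $p$ on $[-1,1]$. Moreover, $X'>0$ and $X([-1,1])\subset(-1,1)$.*

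*Proof.* The last two assertions follow from the definition, as does $|X(x)-x|\le\nu^{2m}$ on $[-1,1]$. Since $l\le R^l$ and $c_{k0}\le1$, condition (A.2) gives $|p_k'|\le1$ on $[-1,1]$. This proves the error bound.

Put $v=\tanh\nu x$. Differentiation shows that
$$X=\nu^{-1}\sum_{j<m}\frac{v^{2j+1}}{2j+1}.$$
This polynomial in $v$ has no constant term, and its coefficients sum to at most $R$. Hence $p_k(X)=\sum_{i=0}^Dh_{ki}v^i$ with $D=(r-1)(2m-1)$, where $h_{k0}=c_{k0}>\sum_{i\ge1}|h_{ki}|$. Expanding the hyperbolic functions gives
$$(2\cosh\nu x)^Dp_k(X)=\sum_{\xi\in\{-1,1\}^D}\Big(h_{k0}+\sum_{i=1}^Dh_{ki}\,\xi_1\cdots\xi_i\Big)e^{\nu(\xi_1+\dots+\xi_D)x}.$$
All coefficients are positive, and there are $D+1\le2rm$ distinct exponents. Take this sum as $Z_k$. Then $Z=(2\cosh\nu x)^D$, so $Z_k/Z=p_k(X)$. ∎

**Lemma A.5 (joining pieces).** *Let $b_1<\dots<b_{M-1}$ cut $\Theta_0$ into intervals $I_1,\dots,I_M$. Let $P^i$ be a MiRM with $S_i$ microstates that is within $\epsilon$ of $f$ on $I_i$, and let $\epsilon'>\epsilon$.*

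(a) *Some MiRM with $\sum_iS_i$ microstates is within $\epsilon'$ of $f$ on $\Theta_0$.*

(b) *Suppose also that $K=2$, that $(P_C^i)'>0$ on $I_i$, and that $P_C^i(b_i)<P_C^{i+1}(b_i)$ at every cut. Then two more microstates suffice to obtain, in addition, $a>0$ on $\mathbb R$.*

*Proof.* (a) Put $\ell_i(\theta)=\sum_{j<i}(\theta-b_j)$ and $Z_k=\sum_ie^{\lambda\ell_i}Z_k^i$ with $\lambda>0$. This is a MiRM, and $P=\sum_i\pi_iP^i$ with $\pi_i=e^{\lambda\ell_i}Z^i/Z$.

Call $i$ *active* at $\theta\in\Theta_0$ if $\operatorname{dist}(\theta,I_i)<\delta$. Choose $\delta$ smaller than half the length of every piece, and so small that each active $P^i$ is within $(\epsilon+\epsilon')/2$ of $f$. If $i$ is inactive, then $\ell_{i-1}$ or $\ell_{i+1}$ exceeds $\ell_i$ by at least $\delta$. Hence $\pi_i=O(e^{-\lambda\delta})$ uniformly on $\Theta_0$. For large $\lambda$, the error is strictly less than $\epsilon'$.

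(b) At most two indices are active at any point, and if there are two, they are consecutive. Decrease $\delta$ so that active derivatives $(P_C^i)'$ have a positive lower bound, and $P_C^{i+1}>P_C^i$ whenever both indices are active. With $u_i=\lambda(i-1)+(\log Z^i)'$,
$$P_C'=\sum_i\pi_i(P_C^i)'+\sum_{i<j}\pi_i\pi_j(u_j-u_i)(P_C^j-P_C^i).$$
Terms containing an inactive index are $O(\lambda e^{-\lambda\delta})$, and the active cross term is nonnegative for large $\lambda$. Thus $P_C'>0$ on $\Theta_0$ for large $\lambda$. Fix such a $\lambda$. By continuity, $a>0$ on an interval $[\theta_-,\theta_+]$ containing $\Theta_0$ in its interior.

Let $\Lambda$ bound the absolute slopes of this model, so that $|\Psi_C'|,|\Psi_D'|\le\Lambda$. For $\omega>\Lambda$, add $e^{\omega(\theta-\theta_+)}$ to $Z_C$ and $e^{-\omega(\theta-\theta_-)}$ to $Z_D$. If $v_C$ and $v_D$ are the shares of the new states within their categories, the new discrimination is
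$$\tilde a=a+v_C(\omega-\Psi_C')+v_D(\omega+\Psi_D').$$
Both added terms are positive, so $\tilde a>0$ on $[\theta_-,\theta_+]$.

The share $v_C$ is increasing, and $v_C(\theta_+)=1/(1+Z_C(\theta_+))$ does not depend on $\omega$. For $\theta\ge\theta_+$, therefore,
$$\tilde a\ge-2\Lambda+v_C(\theta_+)(\omega-\Lambda),$$
which is positive for large $\omega$. The left tail is symmetric. On $\Theta_0$, the added weights tend to zero uniformly as $\omega\to\infty$, so the error stays below $\epsilon'$. ∎

*Proof of (2.2) and Theorem 2.1(ii).* Let $\epsilon\le\kappa/4$. Take a piecewise polynomial $p$ attaining $B_r(f,\epsilon)$, and add $(1-\sum_jp_j)/K$ to each component. It now satisfies
$$\sum_kp_k=1,\qquad|p_k-f_k|\le2\epsilon,\qquad\kappa/2\le p_k\le1.\tag{A.3}$$
We subdivide its pieces until (A.2) holds on each one after rescaling to $[-1,1]$, with parameters satisfying $\nu^{2m}\le\epsilon$. Lemma A.4 then gives error at most $3\epsilon$ on each piece. Lemma A.5(a) gives a MiRM within $4\epsilon$ of $f$, with at most $2Krm$ microstates per piece.

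For (2.2), take $\nu=1/2$ and $m=L$, so that $R=2L$. Divide each piece into $n_0=\lceil8r^2L/\kappa\rceil\le9r^2L/\kappa$ equal parts. Iterating Markov's inequality gives $|c_{kl}|\le(r^2/n_0)^l/l!$ on each rescaled part. Hence
$$\sum_{l\ge1}|c_{kl}|R^l\le e^{\kappa/4}-1<\kappa/2\le c_{k0}.$$
The number of microstates is at most $2KrL\,n_0B_r(f,\epsilon)$, which proves (2.2).

For (ii), put $\eta=\epsilon^{\tau/(\tau+1)}$. A polynomial of degree less than $r$ with values in $[-1/2,3/2]$ has total variation at most $2r$. Start from a partition attaining $B_r(f,\eta/2)$, and cut each piece into parts on which the variations of the $K$ polynomials sum to at most $\eta$. This gives
$$B_1(f,\eta)\le(1+2Kr/\eta)\,B_r(f,\eta/2)=O(\eta^{-\tau-1})=O(\epsilon^{-\tau}).$$
Refine the partition of $p$ by one attaining $B_1(f,\eta)$. There are still $O(\epsilon^{-\tau})$ pieces, and on each of them $p$ is within $3\eta$ of a constant vector. Equivalence of norms on polynomials of degree less than $r$ gives $\sum_{l\ge1}|c_{kl}|\le C_r\eta$.

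Take $\nu=\eta^{1/r}$ and $m=\lceil r(\tau+1)/(2\tau)\rceil$. Then $\nu^{2m}\le\epsilon$. For small $\epsilon$, we also have $\nu\le1/2$ and
$$\sum_{l\ge1}|c_{kl}|R^l\le C_rm^{r-1}\eta^{1/r}<\kappa/2.$$
Since $m$ does not depend on $\epsilon$, the total count is $O(\epsilon^{-\tau})$. ∎

*Proof of Theorem 2.1(iv).* Since $B_2\le B_1$, we may assume that $r\ge2$. Let $p_C$ be a piecewise polynomial within $\epsilon$ of $f_C$, with $B_r(f,\epsilon)$ pieces. Replace it by its running maximum, which is still within $\epsilon$ of $f_C$ because $f_C$ is nondecreasing. On each monotone stretch of the original polynomials, the running maximum is first constant and then equal to the polynomial; either part may be empty. It therefore has at most $2rB_r(f,\epsilon)$ pieces.

Add $\epsilon(\theta-\min\Theta_0)/|\Theta_0|$ and put $p_D=1-p_C$. Now (A.3) holds, $p_C'>0$ on each closed piece, and $p_C$ has no downward jumps.

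Subdivide as in the preceding proof. Since $X'>0$, each $p_C\circ X$ has a positive derivative on its piece. Since $X([-1,1])\subset(-1,1)$, neighboring models have a strict upward jump at their common cut. Lemma A.5(b) applies. The count is multiplied by at most $2r$ and increased by 2, which gives both claims. ∎

### A.3 The Microstate Exponent

*Proof of Corollary 2.2.* Let $\tau_*$ denote the left side. Fix $\tau>0$ and put $r=\lfloor1/\tau\rfloor+1$.

Suppose that $V_\tau(f)<\infty$. Cut $\Theta_0$ from left to right into maximal intervals with $e_r\le\epsilon$. The function $e_r$ is continuous in the endpoints, so every interval but the last has $e_r=\epsilon$. Hence $B_r(f,\epsilon)\le1+V_\tau(f)\epsilon^{-\tau}$, and Theorem 2.1(ii) gives $\tau_*\le\tau$.

Conversely, let $\tau>\tau_*$, and choose $\tau'$ with $\max\{\tau_*,1/r\}<\tau'<\tau$. Theorem 2.1(iii) gives $B_r(f,\epsilon)=O(\epsilon^{-\tau'}L\log L)$. An interval with $e_r>\epsilon$ must contain in its interior a cut of any partition attaining $B_r(f,\epsilon)$. So any partition has at most $B_r(f,\epsilon)$ such intervals. Grouping intervals by the dyadic size of $e_r$ gives
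$$V_\tau(f)\le\sum_{i\ge1}2^{-(i-1)\tau}B_r(f,2^{-i})<\infty.$$
For monotone models, use part (iv) in place of part (ii). ∎

### A.4 Test-Level Results

*Proof of Theorem 3.1(i).* If $\sigma=0$, the curve is constant and $K$ microstates suffice. Otherwise, fix $\theta_0$ and draw one microstate from each item independently, with its probabilities at $\theta_0$. Let $Y$ be the sum of the drawn slopes minus its expectation. Let $G_k$ be the event that the resulting pattern receives the $k$th credit. Then
$$f_k(\theta_0+t)=\frac{A_k(t)}{A(t)},\qquad A_k(t)=\mathbb E[\mathbf 1_{G_k}e^{-tY}],\qquad A=\sum_kA_k,$$
and $A\ge1$ by Jensen's inequality.

Hoeffding's (1963) inequalities give $\mathbb Ee^{tY}\le e^{\sigma^2t^2/2}$ and $\Pr(|Y|>y)\le2e^{-y^2/(2\sigma^2)}$. Take $y=4\sigma\sqrt L$ and $|t|\le\sqrt L/\sigma$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathbf 1_{|Y|>y}e^{-tY}]\le\sqrt2\,e^{-3L}.$$

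Let $m=20L$. For each $k$, consider the law of $Y$ restricted to the event $G_k\cap\{|Y|\le y\}$. By Carathéodory's theorem for cones, some nonnegative measure on at most $m$ of its atoms has the same moments of orders $0,\dots,m-1$. Let $\tilde A_k(t)$ be the integral of $e^{-tY}$ under this measure.

On $|Y|\le y$ we have $|tY|\le4L$. The Taylor polynomial of degree $m-1$ for $e^{-tY}$ therefore has error at most
$$e^{4L}\frac{(4L)^m}{m!}\le e^{4L}(e/5)^{20L}\le e^{-8L}.$$
It follows that
$$\sum_k|A_k-\tilde A_k|\le\sqrt2\,e^{-3L}+2e^{-8L}\le\tfrac32e^{-3L}.$$
Since $A\ge1$, normalizing gives $|A_k/A-\tilde A_k/\sum_j\tilde A_j|\le3e^{-3L}<\epsilon/2$.

Each atom is a microstate, and an empty category can be given one state of negligible weight. We thus have a MiRM with at most $20KL$ microstates that is within $\epsilon/2$ of $f$ on an interval of length $2\sqrt L/\sigma$. At most $1+\sigma|\Theta_0|/(2\sqrt L)$ such intervals cover $\Theta_0$. Join the models by Lemma A.5(a). ∎

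*Proof of Theorem 3.1(ii).* Let each item have success probability $p=1/(1+e^{-\theta})$, and let $T$ be the sum score. Let $v_0$ be the minimum of $p(1-p)$ on $\Theta_0$, and let $\Delta p$ be the increase of $p$ across $\Theta_0$. Put $L_0=24/v_0\ge96$.

Let $q$ be the least even integer with $q\ge\sqrt{6J/L}$. Since $L\le J$, we have $q\le2\sqrt{6J/L}$. Hence $2\le q\le J$ and
$$1/v_0\le J/q^2\le L/6.$$
Let $\chi(x)=1$ if $x\bmod2q\in\{0,\dots,q-1\}$, and $\chi(x)=-1$ otherwise. Give credit when $\chi(T)=1$, so that $f_C=\frac12+\frac12\mathbb E\chi(T)$.

The discrete Fourier expansion of $\chi$ contains only odd frequencies. It gives
$$f_C-\tfrac12=\operatorname{Re}\sum_{\substack{0<l<q\\ l\text{ odd}}}c_l\phi_l,\qquad\phi_l=(1-p+pe^{i\pi l/q})^J,\qquad|c_l|=\frac1{q\sin(\pi l/2q)}.$$
In particular, $|c_l|\le1$ and $|c_1|\ge2/\pi$.

We have $|\phi_l|=(1-u_l)^{J/2}$ with $u_l=4p(1-p)\sin^2(\pi l/2q)$. For $3\le l<q$,
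$$u_l-u_1\ge4v_0\,\frac{l^2-\pi^2/4}{q^2}\ge\frac{2v_0l^2}{q^2},\qquad\text{so}\qquad\frac{|\phi_l|}{|\phi_1|}\le e^{-J(u_l-u_1)/2}\le e^{-l^2}.$$
Also $u_1\le\min\{1/2,3/q^2\}$, so $|\phi_1|\ge e^{-Ju_1}\ge e^{-L/2}$.

Let $\Phi$ be a continuous argument of $c_1\phi_1$. Wherever $\Phi\in\pi\mathbb Z$, the difference $f_C-\frac12$ has the sign of $\cos\Phi$, and its absolute value exceeds $e^{-L/2}/2>\epsilon$. Furthermore,
$$\frac{d\Phi}{dp}=\frac{J\sin(\pi/q)}{|1-p+pe^{i\pi/q}|^2}\ge\frac{2J}{q}\ge\sqrt{JL/6}.$$
Thus $\Theta_0$ contains $M\ge\Delta p\sqrt{JL}/8-1$ such points, with alternating signs.

If a MiRM with $S$ microstates is within $\epsilon$ of $f$, then $Z_C-Z_D$ also alternates in sign at these points. A nonzero real exponential sum with at most $S$ terms has at most $S-1$ real zeros, so $S\ge M$. Hence $2S\ge S+1\ge\Delta p\sqrt{JL}/8$, which proves the claim with $c_0=\Delta p/16$. ∎
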